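\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Markov decision limits of metastable control problems without a logarithmic transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that control problems for metastable diffusions reduce to finite Markov decision problems at low temperature, even when the logarithmic transformation does not linearize the dynamic programming equation. The diffusion lives on a torus, may be nonreversible, and has a Gibbs invariant measure with a Morse potential; a standard condition excludes saddle connections. The control may be constrained and may act in only some directions, and its cost must dominate a quadratic. Forces are measured on the scale of the noise, and running costs on the scale of the transition rates. For discounted problems on every exponential time scale, and for undiscounted first passage problems on the scale of the largest barrier, the rescaled value function converges to the value of a Markov decision problem on the valleys of the potential. The price of changing an Eyring--Kramers rate is determined by one scalar ODE at the corresponding saddle, and the same ODE gives a nearly optimal feedback. As applications we find, to leading order, the least control energy that speeds up a double-well transition by a fixed factor, and the least variance of importance sampling with forces restricted to prescribed directions.
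\end{abstract}

\tableofcontents

\section{Introduction}

At low temperature a diffusion in an energy landscape behaves like a Markov jump process between the wells. Does a \emph{controlled} diffusion behave like a \emph{controlled} jump process, and if so, what does it cost to change a jump rate? Banisch and Hartmann \cite{BH} studied this question for controls that act in every direction and are penalized by $|u|^2/4$. There a logarithmic transformation makes the Hamilton--Jacobi--Bellman (HJB) equation linear. They projected the linear equation onto committor functions, proved an $L^2$ error bound, and identified the projected equation, for small running costs, with a Markov decision problem with relative entropy cost. The construction needs the control and its cost to match the noise exactly. It does not apply if one can push only on a few coordinates of a molecule, if the force is bounded, or if the cost is anisotropic or not quadratic.

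Without control, sharp asymptotics are known. The Eyring--Kramers formula was proved in \cite{BEGK} for reversible diffusions and in \cite{LS} for nonreversible diffusions with a Gibbs measure. For the latter class, Landim, Lee and Seo \cite{LLS1,LLS2} found the limit of the linear resolvent equation on all metastable time scales. Nonlinear metastability has been studied on the logarithmic scale for equations whose diffusion coefficient depends on the solution \cite{FK,IS}. On the control side, Arapostathis, Biswas and Borkar \cite{ABB} determined the equilibria selected by an ergodic problem with matched quadratic cost, and \cite{KD} establishes tunnelling for a special ergodic control problem. Reduced controls for importance sampling have been justified by averaging at fixed temperature \cite{HSWZ}. We know of no earlier result that identifies the limit of the value function on metastable time scales when the control does not match the noise.

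In this article we identify this limit, under the assumptions of Section~\ref{sec:ass}. It is a Markov decision problem (Theorem~\ref{thm:value}), whose solution can be lifted to a nearly optimal feedback for the diffusion (Theorem~\ref{thm:feedback}). The Markov decision structure therefore comes from metastability, and the logarithmic transformation is not needed for it. The relative entropy cost, on the other hand, is special: in general each saddle has its own convex cost function.

The difficulty is that the limit is determined by exponentially small fluxes, while the potential theory that normally computes them is linear. We test the HJB equation for the rescaled value function $w$ with $e^{Kw}$ and $e^{-Kw}$, for a large constant $K$. Neither choice removes the nonlinear term, but they give it opposite signs. The two resulting flux inequalities coincide in the limit if the flux is measured just before a saddle, where $w$ still has the value it takes in the well. Exponential test functions are a classical tool for equations with quadratic gradient growth \cite{LU}, and cutoffs placed at saddles are used in the linear theory \cite{ET,LLS1}.

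\paragraph{A simple paradigm}
Take a double-well potential in two variables whose lowest pass is a single saddle, and suppose that we can push only along the first coordinate:
\[
dX_t=\big(u_t\,(1,0)^T-\nabla V(X_t)\big)dt+\sqrt{2\eps}\,dB_t .
\]
Let $\tau$ be the time needed to reach the other well and $T_\eps$ its Eyring--Kramers mean for $u=0$. For fixed $F>0$ we minimize
\[
\bE\Big[\eps F\,\frac{\tau}{T_\eps}+\frac14\int_0^\tau u_t^2\,dt\Big].
\]
The weight of $\tau$ is the one at which waiting and pushing compete. The HJB equation contains $(\partial_1W)^2$ in place of $|\nabla W|^2$, so $e^{-W/\eps}$ does not solve the Feynman--Kac equation. Theorem~\ref{thm:value} shows that the minimal cost is
\[
\frac{\eps}{\cos^2\varphi}\log\big(1+F\cos^2\varphi\big)+o(\eps),
\]
where $\varphi$ is the angle between the force and the unstable direction at the saddle. The direction of the reaction path away from the saddle plays no role.

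\paragraph{Organization of the article}
Section~\ref{sec:control} contains the HJB equation and the scalar problem at a saddle. In Section~\ref{sec:disc} we construct the Markov decision problem and derive the main theorems from a balance law for the fluxes. Section~\ref{sec:ex} gives examples. The longer proofs are in the appendices.

\subsection{Notation and assumptions}\label{sec:ass}

The following assumptions hold throughout. Constants $C,c>0$ do not depend on $\eps$, and $r>d$ is a fixed Sobolev exponent.

\paragraph{Dynamics}
Let $V$ be a smooth Morse function on $\T=\R^d/\mathbb Z^d$. Let $b=-\nabla V+\omega$, where $\omega$ is smooth, $\operatorname{div}\omega=0$ and $\omega\cdot\nabla V=0$; the reversible case is $\omega=0$. The controlled process is
\begin{equation}\label{SDE}
dX_t=\big(b(X_t)+\sigma(X_t)u_t\big)dt+\sqrt{2\eps}\,dB_t,\qquad u_t=\sqrt\eps\,a_t,
\end{equation}
where $\sigma\colon\T\to\R^{d\times N}$ is continuous and of arbitrary rank. A \emph{saddle} is a critical point of $V$ of index one. As in \cite{LLS2}, we assume that both branches of the unstable manifold of each saddle, for the flow $\dot x=b(x)$, converge to local minima. This holds for Morse--Smale flows. We assume nothing about the number or the depths of the wells.

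\paragraph{Generator and invariant measure}
The uncontrolled process has generator $L=\eps\Delta+b\cdot\nabla$ and invariant measure $d\mu=e^{-V/\eps}dx$, which we do not normalize.

\paragraph{Target and time scale}
The \emph{core} of a local minimum $m$ is the component of $\{V\le V(m)+\delta_0\}$ containing $m$. We fix $\delta_0>0$ so small that no core contains a second critical point. Each core then lies in the basin of attraction of its minimum. The target $A$ is a union of some, but not all, of the cores, and $\tau$ is its hitting time. We fix a time scale $e^{D/\eps}$ and a discount rate $\alpha$ such that one of the following holds:
\begin{itemize}
\item[(D1)] $\alpha>0$ and $D>0$ is arbitrary; $A$ may be empty.
\item[(D2)] $\alpha=0$, $A\ne\emptyset$, and $D$ is the largest barrier to the target. That is, $D$ is the maximum over minima $m\notin A$ of $\inf_\Gamma\max_\Gamma V-V(m)$, where $\Gamma$ ranges over paths from $m$ to $A$.
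\end{itemize}

\paragraph{Cost criterion}
Let $U\subset\R^N$ be closed with $0\in U$. Let $f\ge0$ be continuous on $\T$, and let $\ell_\eps$ be continuous on $\T\times U$ with
\begin{equation}\label{ell}
\ell_\eps(x,0)=0,\qquad \ell_\eps(x,a)\ge c|a|^2,\qquad \ell_\eps\to\ell\ \text{ locally uniformly as }\eps\to0 .
\end{equation}
Neither $U$ nor $\ell$ has to be convex. The cost and the value function are
\begin{equation}\label{J}
J_\eps(a;x)=\eps\,\bE_x\int_0^\tau e^{-\alpha te^{-D/\eps}}\Big\{e^{-D/\eps}f(X_t)+\ell_\eps(X_t,a_t)\Big\}dt,\qquad W_\eps(x)=\inf_aJ_\eps(a;x).
\end{equation}
The choice $\ell_\eps=|a|^2/4$ gives the penalty $|u|^2/4$. More generally, let $\mathsf c(x,u)\ge c|u|^2$ be any smooth penalty on $\T\times\R^N$ that vanishes at $u=0$ and does not depend on $\eps$. It is covered by $\ell_\eps(x,a)=\eps^{-1}\mathsf c(x,\sqrt\eps a)$, with limit $\ell(x,a)=\frac12a\cdot\nabla_u^2\mathsf c(x,0)a$.

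\paragraph{Admissible control strategies}
A strategy $a$ is admissible if it is a bounded, $U$-valued, progressively measurable functional of the path. The bound may depend on $\eps$. Equation (\ref{SDE}) is solved weakly, by Girsanov's theorem.

\section{Optimal control without a logarithmic transformation}\label{sec:control}

\subsection{Dynamic programming for the diffusion}

Define
\begin{equation}\label{H}
H_\eps(x,p)=\max_{a\in U}\{-\sigma(x)a\cdot p-\ell_\eps(x,a)\},
\end{equation}
and define $H$ in the same way from $\ell$. By (\ref{ell}), every maximizer satisfies $|a|\le C|p|$ and $\ell_\eps(x,a)\le C|p|^2$. Hence $H_\eps$ is continuous and $H_\eps\to H$ locally uniformly. For some $K>0$,
\begin{equation}\label{Hbounds}
0\le H_\eps,H\le K|p|^2,\qquad |H(x,p)-H(x,p')|\le4K\max(|p|,|p'|)\,|p-p'| .
\end{equation}
The second bound follows from the first because $H$ is convex in $p$.

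We use two classical facts about scalar equations with quadratic gradient growth.
\begin{itemize}
\item[(E1)] If $v\in W^{2,r}(B_1)$ satisfies $|v|\le C_0$ and $|\Delta v|\le C_0(1+|\nabla v|^2)$, then its norm in $W^{2,r}(B_{1/2})$ is bounded in terms of $C_0,d,r$ \cite[Ch.~4]{LU}.
\item[(E2)] If the nonlinearity of a semilinear elliptic problem is continuous and grows at most quadratically in the gradient, then an ordered pair of sub- and supersolutions in $W^{2,r}$ encloses a $W^{2,r}$ solution \cite{AC}.
\end{itemize}

\begin{lemma}\label{lem:hjb}
The function $w_\eps=W_\eps/\eps$ is continuous, vanishes on $A$, and belongs to $W^{2,r}(\T\setminus A)$. Outside $A$ it solves
\begin{equation}\label{hjb}
Lw_\eps+e^{-D/\eps}(f-\alpha w_\eps)=H_\eps(x,\sqrt\eps\nabla w_\eps).
\end{equation}
\end{lemma}

\begin{proof}
Zero is a subsolution and $J_\eps(0;\cdot)/\eps$ is a supersolution, so (E2) gives a solution $w$. The It\^o--Krylov formula \cite{Kr} gives $\eps w\le J_\eps(a;\cdot)$ for all admissible $a$; in case (D2) we use that $\tau$ is integrable for bounded drifts. Equality holds for a measurable maximizer in (\ref{H}) at $p=\sqrt\eps\nabla w$, and this feedback is bounded.
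\end{proof}

\subsection{The scalar problem at a saddle}

Let $z$ be a saddle, and put $Q=\nabla^2V(z)$ and $S=D\omega(z)$, so that $Db(z)=M:=-Q+S$. The next lemma collects linear algebra known from the nonreversible Eyring--Kramers formula \cite{LS}.

\begin{lemma}\label{lem:saddle}
$M$ is hyperbolic and has exactly one eigenvalue $\lambda$ in the right half-plane. Let $e$ be a unit vector with $M^Te=\lambda e$, and set
\[
\kappa=\frac{\lambda}{2\pi\sqrt{|\det Q|}},\qquad \Phi(\xi)=\sqrt{\frac\lambda{2\pi}}\int_{-\infty}^\xi e^{-\lambda t^2/2}dt .
\]
Then $Q$ is positive definite on $e^\perp$, and for every $\xi\in\R$,
\begin{equation}\label{gauss}
\int_{e\cdot y=\xi}e^{-y\cdot Qy/2}=\frac{(2\pi)^{d/2}\kappa}{\Phi'(\xi)},\qquad \int_{e\cdot y=\xi}(e\cdot Sy)\,e^{-y\cdot Qy/2}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\omega\cdot\nabla V=0$ shows that $\omega$ vanishes at every critical point and that $QS$ is skew there. Hence $QM+M^TQ=-2Q^2$. By the inertia theorem \cite{OS}, every critical point is hyperbolic, with unstable dimension equal to its index. At a saddle the stable subspace is $e^\perp$. On it $y\cdot Qy$ decreases strictly to $0$ along $\dot y=My$, so $Q$ is positive definite there.

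The matrix $SQ^{-1}$ is skew, and $M^Te=\lambda e$ can be written as $-e-SQ^{-1}e=\lambda Q^{-1}e$. Thus $e\cdot Q^{-1}e=-1/\lambda$. Write $y=-\lambda\xi Q^{-1}e+y'$ with $\xi=e\cdot y$ and $y'\perp e$. This change of variables has Jacobian one, and
\[
y\cdot Qy=-\lambda\xi^2+y'\cdot Qy',\qquad e\cdot Sy=e\cdot Sy' .
\]
So the form $Q$ on $e^\perp$ has determinant $|\det Q|/\lambda$, and (\ref{gauss}) follows by Gaussian integration.
\end{proof}

On the scale $x=z+\sqrt\eps y$, equation (\ref{hjb}) formally becomes $\cL v=H(z,\nabla v)$, where $\cL=\Delta+My\cdot\nabla$. For functions of $\xi=e\cdot y$ that change by $s$ across the saddle, it reads
\begin{equation}\label{cell}
v''+\lambda\xi v'=H(z,v'e),\qquad v(-\infty)=0,\quad v(+\infty)=s .
\end{equation}

\begin{lemma}\label{lem:cell}
For every $s\in\R$, problem (\ref{cell}) has a unique solution $v(\cdot\,;s)$, and $|v'|\le C_s\Phi'$. The \emph{flux}
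\begin{equation}\label{g}
g(s)=\lim_{\xi\to-\infty}\frac{v'(\xi;s)}{\Phi'(\xi)}
\end{equation}
is concave and strictly increasing in $s$, with $(1-e^{-Ks})/K\le g(s)\le s$.
\end{lemma}

\begin{proof}
The functions $v_-=-K^{-1}\log(1+(e^{-Ks}-1)\Phi)$ and $v_+=s\Phi$ solve (\ref{cell}) with right-hand sides $K|v'|^2$ and $0$. They are therefore a sub- and a supersolution, and $v_-\le v_+$ by Jensen's inequality. Using (E2) on growing intervals and (E1) to pass to the limit, we get a solution between them.

Since $(v'/\Phi')'=H(z,v'e)/\Phi'\ge0$, the ratio $v'/\Phi'$ is monotone. By l'H\^opital's rule, its limits at $-\infty$ and $+\infty$ equal those of $v/\Phi$ and $(s-v)/(1-\Phi)$. Both are finite because $v_-\le v\le v_+$. This gives the bounds on $v'$ and on $g$.

The difference of a sub- and a supersolution satisfies a linear differential inequality without zero order term, so comparison holds. In particular the solution is unique. A convex combination of solutions is a subsolution, since $H$ is convex. Hence $v(\xi;s)$, and with it $g(s)=\lim v/\Phi$, is concave in $s$. Finally, let $s_2>s_1$ and $\chi=(v'(\cdot\,;s_2)-v'(\cdot\,;s_1))/\Phi'$. By (\ref{Hbounds}), $|\chi'|\le C\Phi'|\chi|$. As $\chi$ is positive somewhere and $\Phi'$ is integrable, $\chi(-\infty)>0$.
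\end{proof}

By concave duality,
\begin{equation}\label{Psi}
g(s)=\min_{\rho>0}\{\rho s+\Psi(\rho)\},\qquad \Psi(\rho):=\sup_{s}\{g(s)-\rho s\}.
\end{equation}
The function $\Psi$ is convex, takes values in $[0,\infty]$, and vanishes at $\rho=1$. It will be the price of multiplying the rate through $z$ by $\rho$. The following lemma shows that nothing is lost by restricting to one variable.

\begin{lemma}\label{lem:liouville}
Let $\chi\in W^{2,r}_{\rm loc}(\R^d)$ be bounded, with $|\cL\chi|\le C(|\nabla\chi|+|\nabla\chi|^2)$. If $\chi(y)\to0$ uniformly as $|e\cdot y|\to\infty$, then $\chi=0$.
\end{lemma}

\begin{proof}
The function $G=\cosh(C\chi)-1$ satisfies $\cL G+C|\nabla G|\ge0$. So $\cL G+\beta\cdot\nabla G\ge0$ for a bounded measurable field $\beta$. The diffusion $Y$ generated by $\cL+\beta\cdot\nabla$ does not explode, and $G(Y_t)$ is a bounded submartingale. The process $e\cdot Y$ has constant noise and drift $\lambda e\cdot Y+e\cdot\beta$, so it leaves $[-R,R]$ almost surely. Hence $G\le\sup_{|e\cdot y|\ge R}G$, which tends to zero as $R\to\infty$.
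\end{proof}

\section{Discretization: the low-temperature point of view}\label{sec:disc}

\subsection{Valleys, gates and exits}

For a minimum $m\notin A$ and $t>V(m)$, let $\Omega_t(m)$ be the component of $\{V<t\}$ containing $m$. Put
\[
h(m)=\sup\{t:\ \Omega_t(m)\cap A=\emptyset\ \text{ and }\ V\ge t-D\text{ on }\Omega_t(m)\}.
\]
We call $\Omega_{h(m)}(m)$ a \emph{valley} and $h(m)$ its \emph{level}; this is a version of the cycles of \cite{FW}. A valley is the union of the sets $\Omega_t(m)$ with $t<h(m)$, so it satisfies both conditions itself. Every minimum in a valley defines the same valley and level. Since components of sublevel sets are nested or disjoint, distinct valleys are disjoint. The closure of a valley misses $A$, because $V$ is larger just outside a core than anywhere in it.

Denote the valleys by $\Omega_1,\dots,\Omega_n$ and their levels by $h_1,\dots,h_n$. The index $0$ stands for $A$. Let $\cB_i$ be the union of the basins of attraction of the minima in $\Omega_i$, or in $A$ if $i=0$. The union of the $\cB_i$ is open and has full measure. Define
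\[
\nu_i=\sum_m\frac1{\sqrt{\det\nabla^2V(m)}},\qquad F_i(f)=\sum_m\frac{f(m)}{\sqrt{\det\nabla^2V(m)}},
\]
where the sums run over the minima $m\in\Omega_i$ with $V(m)=h_i-D$. Both vanish if the valley has depth less than $D$.

Near a saddle $z$, the set $\{V<V(z)\}$ has two components, the \emph{sides} of $z$. By Lemma~\ref{lem:saddle} they are distinguished by the sign of $e\cdot(x-z)$, and each contains the beginning of one unstable branch. A saddle $z\in\partial\Omega_i$ is a \emph{gate} of $\Omega_i$ if exactly one of its sides lies in $\Omega_i$. The pair $\gamma=(i,z)$ is then an \emph{exit}, and $\cE_i$ is the set of exits of $\Omega_i$. We orient $e=e_\gamma$ away from $\Omega_i$ and write $\kappa_\gamma,v_\gamma,g_\gamma,\Psi_\gamma$ for the objects of Section~\ref{sec:control}. The exit \emph{leads to} the index $j(\gamma)$ for which the outer branch lies in $\cB_{j(\gamma)}$.

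\begin{lemma}\label{lem:landscape}
Fix $i\ge1$, and let $Z$ be the set of gates of $\Omega_i$.
\begin{enumerate}
\item[(i)] A sequence of exits, possibly empty, leads from $i$ to an index $j$ with $j=0$ or $\alpha\nu_j>0$.
\item[(ii)] There is a smooth function $\zeta$ on $\T$ that equals $e_\gamma\cdot(x-z)$ near the gate $z$ of each $\gamma\in\cE_i$, is negative on $\bar\Omega_i\setminus Z$, and is positive on $A$ and on $\{V\le h_i\}\setminus\bar\Omega_i$. With the convention $\dist(x,\emptyset)=1$, it satisfies
\begin{equation}\label{zeta}
V(x)-h_i+C\zeta(x)^2\ge c\,\dist(x,Z)^2,\qquad x\in\T .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In Appendix~\ref{app:landscape}.
\end{proof}

\subsection{The limiting Markov decision problem}

The state space is $\{0,\dots,n\}$. A strategy assigns to each exit a multiplier $\rho_\gamma>0$ with $\Psi_\gamma(\rho_\gamma)<\infty$. From state $i$, the chain $\hat X$ jumps along $\gamma\in\cE_i$ to $j(\gamma)$ at rate $\rho_\gamma\kappa_\gamma$. It stops at the time $\hat\tau$ when it hits $0$. The cost is
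\begin{equation}\label{mdp}
\hat J(\rho;i)=\bE_i\int_0^{\hat\tau}e^{-\alpha\int_0^t\nu_{\hat X_s}ds}\Big\{F_{\hat X_t}(f)+\sum_{\gamma\in\cE_{\hat X_t}}\kappa_\gamma\Psi_\gamma(\rho_\gamma)\Big\}dt .
\end{equation}
The clock $\int_0^t\nu_{\hat X_s}ds$ plays the role of physical time in units of $e^{D/\eps}$. On this clock the uncontrolled rates are the Eyring--Kramers prefactors $\kappa_\gamma/\nu_i$. States with $\nu_i=0$ are crossed instantly, but the controller can pay to influence the exit by which they are left. By (\ref{Psi}), the dynamic programming equation is
\begin{equation}\label{net}
\alpha\nu_i\hat w_i=F_i(f)+\sum_{\gamma\in\cE_i}\kappa_\gamma\,g_\gamma(\hat w_{j(\gamma)}-\hat w_i),\quad i=1,\dots,n,\qquad \hat w_0=0 .
\end{equation}

\begin{lemma}\label{lem:net}
Equation (\ref{net}) has at most one solution, and this remains true if the $g_\gamma$ are replaced by any strictly increasing functions. A solution of (\ref{net}) equals $\min_\rho\hat J(\rho;\cdot)$.
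\end{lemma}

\begin{proof}
Let $w$ satisfy the equations with $\le$ and $w'$ with $\ge$, where $w_0=w_0'=0$. Suppose that $w-w'$ has a positive maximum at $i$. Then
\[
\alpha\nu_i(w_i-w_i')\le\sum_{\gamma\in\cE_i}\kappa_\gamma\big[g_\gamma(w_{j(\gamma)}-w_i)-g_\gamma(w'_{j(\gamma)}-w'_i)\big],
\]
and no term on the right is positive. So $\alpha\nu_i=0$, and every exit of $i$ leads to another maximum point. This contradicts Lemma~\ref{lem:landscape}(i). Hence $w\le w'$, which gives uniqueness.

By Lemma~\ref{lem:landscape}(i), $\hat J(\rho;\cdot)$ is finite. It solves (\ref{net}) with $g_\gamma(s)$ replaced by $\rho_\gamma s+\Psi_\gamma(\rho_\gamma)$. A solution $\hat w$ of (\ref{net}) is a subsolution of this linear system, and a solution if each $\rho_\gamma$ attains the minimum in (\ref{Psi}) at $s=\hat w_{j(\gamma)}-\hat w_i$.
\end{proof}

\begin{theorem}\label{thm:value}
Under the assumptions of Section~\ref{sec:ass}, equation (\ref{net}) has a unique solution $\hat w$, which is the value of the Markov decision problem (\ref{mdp}). As $\eps\to0$,
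\[
\eps^{-1}W_\eps\to\hat w_i\quad\text{locally uniformly on }\cB_i,\qquad i=0,\dots,n .
\]
Moreover, for each exit $\gamma=(i,z)$,
\[
\eps^{-1}W_\eps(z+\sqrt\eps y)\to\hat w_i+v_\gamma(e_\gamma\cdot y;\hat w_{j(\gamma)}-\hat w_i)\quad\text{in }C^1_{\rm loc}(\R^d).
\]
\end{theorem}

For $\sigma=0$ and $\alpha>0$ we have $g_\gamma(s)=s$, and the first limit is a version on the torus of the linear resolvent asymptotics of \cite{LLS1,LLS2}.

\paragraph{Lifting the control}
For each gate $z$ choose an exit $\gamma=(i,z)$ and write $e_z=e_\gamma$. Let $a_z^*(\xi)$ be a measurable maximizer in the definition of $H(z,p)$ at
\[
p=v_\gamma'(\xi;\hat w_{j(\gamma)}-\hat w_i)\,e_z .
\]
If $z$ is the gate of a second valley, the second exit $\bar\gamma$ leads from $j(\gamma)$ back to $i$. Uniqueness gives $v_{\bar\gamma}(\xi;-s)=v_\gamma(-\xi;s)-s$, so both exits define the same vector field $p$. Define the slabs
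\[
\Sigma^R_\eps(z)=\{x:\ |x-z|\le\eps^{1/3},\ |e_z\cdot(x-z)|\le R\sqrt\eps\},\qquad \Sigma_\eps^R=\bigcup_{\text{gates }z}\Sigma_\eps^R(z).
\]
Let $a^R_\eps$ be the feedback that equals $a_z^*(e_z\cdot(x-z)/\sqrt\eps)$ on $\Sigma_\eps^R(z)$ and vanishes outside $\Sigma_\eps^R$.

\begin{theorem}\label{thm:feedback}
Under the assumptions of Section~\ref{sec:ass}, for every compact set $\mathcal K\subset\bigcup_i\cB_i$,
\[
\lim_{R\to\infty}\ \limsup_{\eps\to0}\ \sup_{x\in\mathcal K}\ \eps^{-1}\big(J_\eps(a_\eps^R;x)-W_\eps(x)\big)=0 .
\]
\end{theorem}

Once the valleys and gates are known, the value and the feedback are thus computed from scalar ODEs and $n$ algebraic equations, in any dimension.

\subsection{Flux balance and proofs of the theorems}

Both theorems rest on the following proposition. It assumes only a differential inequality, so it applies to optimal and to prescribed controls alike. We write $p_\eps=\sqrt\eps\nabla w_\eps$.

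\begin{proposition}\label{prop:balance}
Fix $K,R_0>0$, and let continuous functions $f_\eps$ converge uniformly to $f_0$. Let $w_\eps\in C(\T)\cap W^{2,r}(\T\setminus A)$ be uniformly bounded, vanish on $A$, and satisfy
\begin{equation}\label{ineq}
\big|Lw_\eps+e^{-D/\eps}(f_\eps-\alpha w_\eps)\big|\le K\big(|p_\eps|^2+\mathbf 1_{\Sigma_\eps^{R_0}}\big)\quad\text{outside }A .
\end{equation}
Then every sequence $\eps\to0$ has a subsequence along which the following hold, for some numbers $w_0=0,w_1,\dots,w_n$.
\begin{enumerate}
\item[(a)] $w_\eps\to w_i$ locally uniformly on $\cB_i$.
\item[(b)] For each exit $\gamma=(i,z)$, the functions $w_\eps(z+\sqrt\eps y)$ converge to some $v^\gamma(y)$, in $C^1_{\rm loc}$ and weakly in $W^{2,r}_{\rm loc}$. With $\xi=e_\gamma\cdot(x-z)/\sqrt\eps$ we have, uniformly for $|x-z|=O(\eps^{1/3})$,
\begin{equation}\label{tails}
|w_\eps(x)-w_{j(\gamma)}|^2\le Ce^{-\xi}+o(1),\qquad |w_\eps(x)-w_i|^2\le Ce^{\xi}+o(1).
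\end{equation}
\item[(c)] Suppose that for each $\gamma\in\cE_i$ the function $v^\gamma$ depends only on $\xi=e_\gamma\cdot y$, and that $(v^\gamma)'/\Phi'$ has a finite limit $I_\gamma$ as $\xi\to-\infty$. Then
\[
\alpha\nu_iw_i=F_i(f_0)+\sum_{\gamma\in\cE_i}\kappa_\gamma I_\gamma .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In Appendix~\ref{app:balance}.
\end{proof}

We first apply this to prescribed feedbacks. For each gate let $a_z\colon\R\to U$ be bounded and measurable, and let it vanish outside $[-R_0,R_0]$. Given an exit $\gamma$ through $z$, regard $a_z$ as a function of $\xi=e_\gamma\cdot y$ and consider
\begin{equation}\label{lincell}
v''+(\lambda\xi+\beta)v'+l=0,\qquad \beta=e_\gamma\cdot\sigma(z)a_z,\quad l=\ell(z,a_z).
\end{equation}
With $B(\xi)=\int_{-\infty}^\xi\beta$, this says $(e^Bv'/\Phi')'=-e^Bl/\Phi'$. Integrating twice, we find exactly one solution for given limits at $\pm\infty$. Its flux is
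\begin{equation}\label{linflux}
\lim_{\xi\to-\infty}\frac{v'}{\Phi'}=\rho_\gamma\big(v(+\infty)-v(-\infty)\big)+\psi_\gamma,
\end{equation}
where
\begin{equation}\label{rhopsi}
\frac1{\rho_\gamma}=\int_\R\Phi'e^{-B}d\xi,\qquad \psi_\gamma=\rho_\gamma\int_\R\Phi'(\xi)e^{-B(\xi)}\Big(\int_{-\infty}^\xi\frac{e^Bl}{\Phi'}\Big)d\xi .
\end{equation}
These formulas hold without compact support as long as $\beta$ and $l/\Phi'$ are integrable.

\begin{lemma}\label{lem:linear}
Let $a_\eps$ equal $a_z(e_z\cdot(x-z)/\sqrt\eps)$ on each $\Sigma_\eps^{R_0}(z)$ and vanish elsewhere. Then $J_\eps(a_\eps;\cdot)/\eps$ is uniformly bounded on $\T$ as $\eps\to0$. It converges locally uniformly on $\cB_i$ to $w_i$, where $w$ is the unique solution of
\begin{equation}\label{linnet}
\alpha\nu_iw_i=F_i(f)+\sum_{\gamma\in\cE_i}\kappa_\gamma\big[\rho_\gamma(w_{j(\gamma)}-w_i)+\psi_\gamma\big],\qquad w_0=0 .
\end{equation}
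The same holds with $\ell_\eps$ and $\psi_\gamma$ replaced by zero.
\end{lemma}

\begin{proof}
In Appendix~\ref{app:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We have $0\le w_\eps\le J_\eps(0;\cdot)/\eps$, and the right-hand side is bounded by Lemma~\ref{lem:linear}. By (\ref{hjb}) and (\ref{Hbounds}), Proposition~\ref{prop:balance} applies. Fix a subsequence as given there and an exit $\gamma=(i,z)$. The limit $v^\gamma$ is bounded and solves $\cL v^\gamma=H(z,\nabla v^\gamma)$. By (\ref{tails}), it tends uniformly to $w_i$ as $\xi\to-\infty$ and to $w_{j(\gamma)}$ as $\xi\to+\infty$.

The function $\bar v(y)=w_i+v_\gamma(e_\gamma\cdot y;w_{j(\gamma)}-w_i)$ solves the same equation, has the same limits, and has a bounded gradient. By (\ref{Hbounds}), $v^\gamma-\bar v$ satisfies the hypotheses of Lemma~\ref{lem:liouville}. So $v^\gamma=\bar v$ and $I_\gamma=g_\gamma(w_{j(\gamma)}-w_i)$. Part (c) now says that $(w_i)$ solves (\ref{net}). By Lemma~\ref{lem:net}, the limit is the value of (\ref{mdp}) and does not depend on the subsequence.
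\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
By Lemma~\ref{lem:cell} and the bounds on maximizers, $|a_z^*|\le C\Phi'$ and $\ell(z,a^*_z)\le C(\Phi')^2$. So (\ref{rhopsi}) defines finite coefficients $\rho_\gamma^*>0$ and $\psi_\gamma^*$ for $a^*_z$. Let $s=\hat w_{j(\gamma)}-\hat w_i$. The profile $v_\gamma(\cdot\,;s)$ solves (\ref{lincell}) with $a_z=a_z^*$, so $g_\gamma(s)=\rho^*_\gamma s+\psi^*_\gamma$ by (\ref{linflux}). Hence $\hat w$ solves (\ref{linnet}) with these coefficients, and this linear system is nonsingular by Lemma~\ref{lem:net}.

By dominated convergence, the coefficients of $a_z^*\mathbf 1_{[-R,R]}$ tend to $\rho_\gamma^*,\psi_\gamma^*$ as $R\to\infty$. The corresponding solutions of (\ref{linnet}) therefore tend to $\hat w$. The claim follows from Lemma~\ref{lem:linear} and Theorem~\ref{thm:value}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Quadratic and nonquadratic costs}

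\paragraph{Smooth penalties}
Let $U=\R^N$ and $\ell=|a|^2/4$. Then $H=|\sigma^Tp|^2$, and an exit enters only through $\lambda$, $\kappa_\gamma$ and the number
\[
c_\gamma=|\sigma(z)^Te_\gamma|^2 .
\]
For a smooth penalty $\mathsf c$ as in Section~\ref{sec:ass}, the same is true with $c_\gamma=\frac12e_\gamma\cdot\sigma(\nabla_u^2\mathsf c)^{-1}\sigma^Te_\gamma$, evaluated at $(z,0)$. If $c_\gamma>0$, then
\begin{equation}\label{quad}
v_\gamma=-\frac{\log\big(1+(e^{-c_\gamma s}-1)\Phi\big)}{c_\gamma},\qquad g_\gamma(s)=\frac{1-e^{-c_\gamma s}}{c_\gamma},\qquad \Psi_\gamma(\rho)=\frac{\rho\log\rho-\rho+1}{c_\gamma}.
\end{equation}
If $c_\gamma=0$, then $g_\gamma(s)=s$ and $\Psi_\gamma(\rho)=\infty$ for $\rho\ne1$, so this rate cannot be changed. In the nonreversible case $e_\gamma$ is the \emph{left} unstable eigenvector, that is, the normal to the stable manifold.

The limit is thus an entropic control problem with a separate weight at each gate. If $\alpha=0$ and all $c_\gamma$ equal $c>0$, then $\phi_i=e^{-c\hat w_i}$ solves the linear system
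\[
\sum_{\gamma\in\cE_i}\kappa_\gamma(\phi_{j(\gamma)}-\phi_i)=c\,F_i(f)\,\phi_i,\qquad\phi_0=1 .
\]
This is the structure found in \cite{BH} for $\sigma=I$. In the limit it is enough that the finitely many numbers $c_\gamma$ agree.

\paragraph{Fuel cost}
Let $U$ be the unit ball and $\ell=|a|$, so that $H=(|\sigma^Tp|-1)_+$. Suppose $\sigma(z)^Te_\gamma\neq0$. Then $s\Phi$ solves (\ref{cell}) for $|s|\le s_0:=\sqrt{2\pi/\lambda}\,/|\sigma(z)^Te_\gamma|$. Hence $g_\gamma(s)=s$ on $[-s_0,s_0]$, and $\Psi_\gamma(\rho)\ge s_0|\rho-1|$. The cost has a corner at $\rho=1$ and is not a weighted entropy. For small enough $f$, applying no force is asymptotically optimal.

\subsection{The price of accelerating a transition}

By the \emph{double-well case} we mean that (D2) holds, that $V$ has exactly two minima, and that the valley of the minimum $m\notin A$ has a single gate. We drop indices and write $T_\eps=e^{D/\eps}\nu/\kappa$. For the cost $|u|^2/4$ with $c=|\sigma(z)^Te|^2>0$, equations (\ref{net}) and (\ref{quad}) give
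\begin{equation}\label{two}
\hat w=c^{-1}\log(1+cF),\qquad F:=\nu f(m)/\kappa .
\end{equation}
This is the formula of the introduction.

\begin{corollary}
Consider the double-well case with $U=\R^N$ and $c=|\sigma(z)^Te|^2>0$. Fix $\rho>1$ and a point $x$ in the basin of $m$. Then
\[
\inf\Big\{\bE_x\int_0^\tau\frac{|u_t|^2}4\,dt\ :\ \bE_x\tau\le\frac{T_\eps}\rho\Big\}=\frac\eps c\Big(\log\rho-1+\frac1\rho\Big)+o(\eps).
\]
\end{corollary}

\begin{proof}
Take $f$ constant with $cF=\rho-1$. Under the constraint the energy is at least $W_\eps(x)-\eps F/\rho$, and (\ref{two}) gives the lower bound.

For the feedback $a_z^*$ we have $\beta=-2cv'$. Hence $e^{-B}=(1+(\rho-1)\Phi)^{-2}$, and (\ref{rhopsi}) gives $\rho^*=\rho$. It follows that $\psi^*=g(-\hat w)+\rho\hat w=\Psi(\rho)$. Apply Lemma~\ref{lem:linear} to $a_\eps^R$, once with no control cost and $f=1$, and once with $f=0$. As $\eps\to0$ and then $R\to\infty$, the ratio $\bE_x\tau/T_\eps$ tends to $1/\rho$, and the energy divided by $\eps$ tends to $\Psi(\rho)/\rho$. To meet the constraint, use this feedback with $\rho'>\rho$ and let $\rho'\downarrow\rho$.
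\end{proof}

\subsection{Importance sampling with restricted forces}

Assume (D2). We want to estimate $\phi_\eps(x)=\bE_x\exp(-e^{-D/\eps}\int_0^\tau f(X_t)dt)$ under the uncontrolled law $P$. We simulate the law $P^u$ with an added drift $u_t$ and use the unbiased estimator $Y_\tau$, where
\[
Y_t=\exp\Big(-e^{-D/\eps}\int_0^tf(X_s)ds\Big)\frac{dP}{dP^u}\Big|_{\mathcal F_t}.
\]
With unrestricted forces the variance can be made zero \cite{HS}. In practice one often pushes only along a few collective variables. So let $\Pi(x)$ be a continuous field of orthogonal projections, and allow all bounded progressively measurable $u$ with $u_t=\Pi(X_t)u_t$. Only the direction of the force is restricted; it may depend on the whole state. Let $\varphi_\gamma$ be the angle between $e_\gamma$ and the range of $\Pi(z)$.

\begin{corollary}
Assume (D2). Let $\hat w^{(1)}$ and $\hat w^{(2)}$ solve (\ref{net}) with the fluxes (\ref{quad}), for $c_\gamma=1$ and for $c_\gamma=1+\sin^2\varphi_\gamma$ respectively. Then for $x\in\cB_i$,
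\[
\lim_{\eps\to0}\ \min_u\frac{\bE_x^uY_\tau^2}{\phi_\eps(x)^2}=\exp\big(2\hat w_i^{(1)}-2\hat w_i^{(2)}\big).
\]
In the double-well case the limit is $(1+F)^2(1+cF)^{-2/c}$ with $c=1+\sin^2\varphi$.
\end{corollary}

\begin{proof}
Let $w^{(1)}$ and $w^{(2)}$ be the solutions from Lemma~\ref{lem:hjb} for $U=\R^d$ and $\ell_\eps=|a|^2/4$, with $\sigma=I$ and $\sigma=(2I-\Pi)^{1/2}$ respectively. The Feynman--Kac formula gives $\phi_\eps=e^{-w^{(1)}}$. By Theorem~\ref{thm:value}, it suffices to show that $\min_u\bE_x^uY_\tau^2=e^{-2w^{(2)}(x)}$.

Put $u=\sqrt\eps a$, $p=\sqrt\eps\nabla w^{(2)}$ and $N_t=e^{-2w^{(2)}(X_t)}Y_t^2$. By It\^o's formula and (\ref{hjb}) with $H_\eps=2|p|^2-|\Pi p|^2$, the drift of $N$ under $P^u$ before time $\tau$ is
\[
N_t\Big(-2Lw^{(2)}+4|p|^2+2a\cdot p+\tfrac12|a|^2-2e^{-D/\eps}f\Big)=\tfrac12N_t\,|a+2\Pi p|^2 .
\]
For $a=-2\Pi p$, Fatou's lemma gives $\bE^uY_\tau^2\le N_0$. For general $u$ we get
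\[
N_0\le\bE^uY_\tau^2+\bE^u[Y_t^2;t<\tau].
\]
On $\{t<\tau\}$ we have $\bE^u[Y_\tau|\mathcal F_t]=Y_t\phi_\eps(X_t)$. By Jensen's inequality, the last term is at most $(\min\phi_\eps)^{-2}\bE^u[Y_\tau^2;t<\tau]$. This tends to zero as $t\to\infty$ whenever the second moment is finite.
\end{proof}

In the double-well case with $F>0$, the least relative variance therefore tends to zero if and only if $e$ lies in the range of $\Pi(z)$. Otherwise its limit grows like $F^{2-2/c}$ for large $F$.

\section{Conclusions}

For Gibbs diffusions on a torus, with a Morse potential and no saddle connections, metastability reduces the control problem (\ref{J}) to a Markov decision problem, whether or not the control matches the noise. The actuators and the control cost enter the limit only through one scalar ODE at each gate.

The results are asymptotic. The dimension and the landscape are fixed, and we give no rate of convergence. The running cost is of order $\eps e^{-D/\eps}$, so the optimal multipliers of the rates stay bounded as $\eps\to0$. Larger running costs, such as the constant running cost in the introductory example of \cite{BH}, are not covered. We expect the optimal force to act far from the saddles in that regime, so that a different reduced problem is needed.

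\appendix

\section{Proof of Lemma~\ref{lem:landscape}}\label{app:landscape}

Write $\Omega=\Omega_i$ and $h=h_i$. We first note:
\begin{equation}\label{local}
\text{every }x\in\bar\Omega\setminus Z\text{ has a neighbourhood }O\text{ with }\{V\le h\}\cap O\subset\bar\Omega .
\end{equation}
This is clear for $x\in\Omega$, and a point of $\partial\Omega$ is not a minimum. Near a regular point or a critical point of index at least two, $\{V<h\}$ is connected and dense in $\{V\le h\}$, by the implicit function theorem or the Morse lemma. Near a saddle, $\{V\le h\}$ is the closure of the two sides, and both lie in $\Omega$ unless the saddle is a gate.

(i) Suppose an exit $(i,z)$ leads to $j\ge1$. If $h_j>h$, then $\Omega_j$ would contain the outer branch, the point $z$ and $\Omega$, which is impossible. So $h_j\le h$. If $h_j=h$, then $\Omega_j$ contains the outer side of $z$.

We use induction on the level. Consider the valleys of level $h$ that can be reached from $i$, including $\Omega$ itself. If one of them has an exit to $0$ or to a lower level, we are done. Otherwise, by (\ref{local}) and the previous paragraph, the union $\mathcal C$ of their closures is open and closed in $\{V\le h\}$, and it misses $A$. Take a minimum $m\in\Omega$. For $t$ slightly larger than $h$, the set $\Omega_t(m)$ lies in a small neighbourhood of $\mathcal C$. So it misses $A$, and $V\ge\min_{\mathcal C}V$ on it. The maximality of $h$ forces $\min_{\mathcal C}V=h-D$, so that $\nu_j>0$ for a reachable $j$. In case (D1) this is the claim. In case (D2) it cannot happen, because the barrier from the lowest point of $\mathcal C$ to $A$ would exceed $D$.

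(ii) Near each gate take the function $e_\gamma\cdot(x-z)$. It has the required signs on $\{V\le h\}$, because $Q$ is positive definite on $e_\gamma^\perp$. Take the constant $-1$ on the neighbourhoods in (\ref{local}), chosen to miss $A\cup Z$, and the constant $+1$ on $\T\setminus\bar\Omega$. A partition of unity glues these functions together and preserves the signs. Near the gates, (\ref{zeta}) follows from Taylor's formula and the positivity of $Q$ on $e_\gamma^\perp$. Away from them we have $V>h$ on $\{\zeta=0\}$, so (\ref{zeta}) holds for large $C$ by compactness. \qed

\section{Proof of Proposition~\ref{prop:balance}}\label{app:balance}

We write $w=w_\eps$, $p=p_\eps$ and $\mathsf s=e^{-D/\eps}(f_\eps-\alpha w)$. Then $|\mathsf s|\le Ce^{-D/\eps}$.

\paragraph{Step 1: Gradient bound}
Let $\dist(x,A)\ge\sqrt\eps$ and $\varrho=\eps/(\sqrt\eps+|b(x)|)$. Since $b$ is Lipschitz and $\varrho\le\sqrt\eps$, we have $\varrho|b|/\eps\le C$ on the ball of radius $\varrho$ around $x$. By (\ref{ineq}), the function $y\mapsto w(x+\varrho y)$ satisfies the hypotheses of (E1). Hence
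\begin{equation}\label{grad}
|p(x)|\le C\big(1+|b(x)|/\sqrt\eps\big).
\end{equation}
At a gate, $b(z+\sqrt\eps y)/\sqrt\eps\to My$ locally uniformly. So (E1) also bounds $w(z+\sqrt\eps y)$ in $W^{2,r}_{\rm loc}$. We pass to a subsequence along which these functions converge as in (b), and along which $w$ converges to a number $w_i$ at one chosen minimum of each $\Omega_i$.

\paragraph{Step 2: The cutoff}
Fix $i\geq1$. Write $\Omega=\Omega_i$, $h=h_i$ and $k=\eps^{d/2}e^{-h/\eps}$, and take $Z,\zeta$ from Lemma~\ref{lem:landscape}. Let $\Theta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $R>R_0$ put
\[
\theta=\Theta(R+\zeta/\sqrt\eps).
\]
The support of $\theta$ lies in $\{\zeta\le0\}$, which has positive distance from $A$. We need three properties.

First, $|\zeta|\le(R+1)\sqrt\eps$ on the layer $\{\nabla\theta\ne0\}$. Put $t(x)=\dist(x,Z)/\sqrt\eps$. Since $b$ and $\omega$ vanish on $Z$, (\ref{zeta}) and (\ref{grad}) give
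\begin{equation}\label{layer}
\big(\sqrt\eps|p|+|\omega|\big)|\nabla\theta|\,e^{-V/\eps}\le C_R\,(1+t)\,e^{-ct^2}e^{-h/\eps}.
\end{equation}
The integral of the right-hand side is at most $C_Rk$.

Second, every point of $\{\zeta\le0\}$ lies in $\bar\Omega$ or has $V>h$. So $V\ge h-D$ on this set, with equality exactly at the minima counted in $\nu_i$. By Laplace's method, $\int\theta|\mathsf s|\,d\mu\le Ck$.

Third, $\int_{\Sigma_\eps^{R_0}}\theta\,d\mu=o(k)$. On the slabs of the gates in $Z$ we have $\theta=0$, since $R>R_0$. Let $z\notin Z$ be a gate of another valley $\Omega'$. Then $z\notin\Omega$, since valleys are open and disjoint. Also $z\notin\partial\Omega$, for otherwise one side of $z$ would lie in $\Omega$ and the other in $\Omega'$, and $z$ would belong to $Z$. So either $\zeta(z)>0$, and $\theta$ vanishes on the slab of $z$, or $V(z)>h$, and this slab has measure $o(k)$.

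Since $\operatorname{div}(\omega e^{-V/\eps})=0$, integration by parts gives, for every smooth $G\colon\R\to\R$,
\begin{equation}\label{ibp}
\int\theta\big(G'(w)Lw+G''(w)|p|^2\big)d\mu=-\int\big(G'(w)\sqrt\eps\,p+G(w)\,\omega\big)\cdot\nabla\theta\,d\mu .
\end{equation}

\paragraph{Step 3: Convergence in the valleys}
Take $G(w)=\cosh(2Kw)/(2K)$, so that $G''-K|G'|\ge K$. Then (\ref{ibp}), (\ref{ineq}) and the three properties above give
\[
\int\theta|p|^2d\mu\le C_Rk .
\]
Let $m$ be the chosen minimum of $\Omega$, and let $t\in(V(m),h)$ be a regular value of $V$. For small $\eps$ we have $\theta=1$ on the smooth connected domain $\Omega_t(m)$. Hence
\[
\int_{\Omega_t(m)}|\nabla w|^2dx\le C\eps^{d/2-1}e^{-(h-t)/\eps}.
\]
By the Poincar\'e inequality, $w$ is exponentially close to a constant in $L^2(\Omega_t(m),dx)$. Since $|\nabla w|\le C/\eps$ by (\ref{grad}), the oscillation of $w$ on compact subsets tends to zero. Letting $t\uparrow h$, we see that $w\to w_i$ locally uniformly in $\Omega$.

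\paragraph{Step 4: Convergence in the basins}
For $j\in\{0,\dots,n\}$ put $G_j=\cosh(K(w-w_j))-1$. By (\ref{ineq}),
\begin{equation}\label{sub}
LG_j\ge-Ce^{-D/\eps}\quad\text{outside }A\cup\Sigma_\eps^{R_0}.
\end{equation}
This inequality involves only the uncontrolled generator. Let $\mathcal K$ be a compact subset of the basin of a minimum $m\in\cB_j$. The flow carries $\mathcal K$ into a small ball around $m$ in some time $T$. On that ball $G_j\to0$, by Step 3 if $j\ge1$ and trivially if $j=0$. The trajectories from $\mathcal K$ up to time $T$ stay away from the gates and from all other cores, and the uncontrolled process follows them with probability tending to one, uniformly on $\mathcal K$. Apply Dynkin's formula to $G_j$, stopping at time $T$ or on hitting $A\cup\Sigma_\eps^{R_0}$. With (\ref{sub}) this gives $\sup_{\mathcal K}G_j\to0$, which proves (a).

\paragraph{Step 5: The two sides of a gate}
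Let $\gamma=(i,z)$ be an exit, with $e=e_\gamma$ and $j=j(\gamma)$. Let $M\mathbf n=\lambda\mathbf n$ with $e\cdot\mathbf n=1$. Write $x-z=x_1\mathbf n+x'$ with $x'\perp e$, and put
\[
q(x)=x_1-\Lambda\,x'\cdot Qx' .
\]
The space $e^\perp$ is invariant under $M$, and $x'\cdot QMx'=-|Qx'|^2$. Therefore
\[
b\cdot\nabla q=\lambda x_1+2\Lambda|Qx'|^2+O\big((1+\Lambda|x'|)\,|x-z|^2\big).
\]
Choose $\Lambda$ large and then $\delta$ small. On $P_\delta=\{q\ge0,\ |x-z|\le\delta\}$ we then have $b\cdot\nabla q\ge\lambda x_1/2\ge\lambda q/2$, and $x_1>0$ except at $z$. So $q$ increases strictly along the flow in $P_\delta\setminus\{z\}$, and this set misses the local stable manifold of $z$. It is connected and contains the beginning of the outer branch. By the Hartman--Grobman theorem, orbits that start in it close to $z$ pass close to a fixed point of that branch. After decreasing $\delta$, we thus have $P_\delta\setminus\{z\}\subset\cB_j$. By Step 4, $G_j\to0$ uniformly on $P_\delta\cap\{|x-z|=\delta\}$.

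Consider the domain $\{q>R_1\sqrt\eps,\ |x-z|<\delta\}$ with a large constant $R_1\ge R_0$. It misses $A\cup\Sigma_\eps^{R_0}$. On it $Lq\ge\lambda R_1\sqrt\eps/2-C\eps\ge\sqrt\eps$, and $E=\exp(R_1-q/\sqrt\eps)$ satisfies
\[
LE=E\big(|\nabla q|^2-Lq/\sqrt\eps\big)\le0 .
\]
By (\ref{sub}), the function $G_j-\|G_j\|_\infty E+Ce^{-D/\eps}q/\sqrt\eps$ is a subsolution for $L$. Its boundary values are at most $o(1)$. The maximum principle gives
\[
|w-w_j|^2\le Ce^{-q/\sqrt\eps}+o(1)
\]
on the domain. Where $q\le R_1\sqrt\eps$, the same bound holds with a larger $C$, because $w$ is bounded. For $|x-z|=O(\eps^{1/3})$ we have $q/\sqrt\eps=\xi+O(\eps^{1/6})$. This proves the first half of (\ref{tails}). The second half follows in the same way with $-e$, $-\mathbf n$ and the inner branch, which converges to a minimum in $\Omega_i$. This proves (b).

\paragraph{Step 6: The balance}
Use (\ref{ibp}) with $G_\pm(w)=\pm K^{-1}e^{\pm K(w-w_i)}$. These functions satisfy $G'_\pm>0$ and $G_\pm''=\pm KG_\pm'$. Adding $\int\theta G_\pm'(w)\mathsf s\,d\mu$ to both sides gives
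\begin{align*}
\mathcal I_\pm&:=\int\theta G_\pm'(w)\big(Lw+\mathsf s\pm K|p|^2\big)d\mu\\
&\phantom{:}=\int\theta G'_\pm(w)\,\mathsf s\,d\mu-\int\big(G_\pm'(w)\sqrt\eps\,p+G_\pm(w)\,\omega\big)\cdot\nabla\theta\,d\mu .
\end{align*}
By (\ref{ineq}) and the third property in Step 2, the first line shows that $\mathcal I_+\ge-o(k)$ and $\mathcal I_-\le o(k)$.

Divide the second line by $(2\pi)^{d/2}k$ and let $\eps\to0$ with $R$ fixed. By Step 3, $G_\pm'(w)\to1$ near the minima in $\Omega$. So the first integral tends to $F_i(f_0)-\alpha\nu_iw_i$, by Laplace's method. By (\ref{layer}), only the neighbourhoods of the gates contribute to the second integral, and dominated convergence applies after substituting $x=z+\sqrt\eps y$. The term with $\omega$ becomes the integral of a function of $\xi$ times $(e\cdot Sy)e^{-y\cdot Qy/2}$, which vanishes by (\ref{gauss}). Using (\ref{gauss}) also for the term with $p$, we get
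\[
\frac{\mathcal I_\pm}{(2\pi)^{d/2}k}\to F_i(f_0)-\alpha\nu_iw_i+\sum_{\gamma\in\cE_i}\kappa_\gamma\int_\R e^{\pm K(v^\gamma(\xi)-w_i)}\,\frac{(v^\gamma)'(\xi)}{\Phi'(\xi)}\,\big(-\Theta'(\xi+R)\big)\,d\xi .
\]
The right-hand side is nonnegative for the upper sign and nonpositive for the lower sign. Now $-\Theta'(\cdot+R)$ is a probability density on $[-R-1,-R]$, and $v^\gamma(-\infty)=w_i$ by (\ref{tails}). As $R\to\infty$, both expressions therefore tend to $F_i(f_0)-\alpha\nu_iw_i+\sum_\gamma\kappa_\gamma I_\gamma$. This number must be zero, which proves (c). \qed

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

The function $w_\eps=J_\eps(a_\eps;\cdot)/\eps\ge0$ vanishes on $A$ and is the $W^{2,r}$ solution of
\[
Lw_\eps+\sigma a_\eps\cdot p_\eps+\ell_\eps(x,a_\eps)+e^{-D/\eps}(f-\alpha w_\eps)=0 .
\]
Since $a_\eps$ is bounded and vanishes outside $\Sigma_\eps^{R_0}$, inequality (\ref{ineq}) holds for some $K$.

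Suppose first that $w_\eps$ is uniformly bounded. In Proposition~\ref{prop:balance}, the limit $v^\gamma$ solves $\cL v+\sigma(z)a_z\cdot\nabla v+l=0$. By (\ref{tails}) and Lemma~\ref{lem:liouville}, it equals the solution of (\ref{lincell}) with limits $w_i$ and $w_{j(\gamma)}$. Part (c) and (\ref{linflux}) give (\ref{linnet}). This system has a unique solution by Lemma~\ref{lem:net}, so the whole family converges.

It remains to prove the bound. Suppose that $\|w_\eps\|_\infty\to\infty$ along a sequence, and put $\bar w=w_\eps/\|w_\eps\|_\infty$. The argument just given applies to $\bar w$, with source terms that tend to zero. Its limit solves the homogeneous system (\ref{linnet}) and so vanishes. In particular $\bar w\to0$ uniformly on all cores, and (\ref{tails}) holds with $w_i=w_{j(\gamma)}=0$.

Start the controlled process at $x\in\Sigma_\eps^{R_0}(z)$. By Gronwall's lemma, $|X_t-z|\le C\eps^{1/3}$ for all $t\le1$, with probability $1-o(1)$. On this event $\xi_t=e_z\cdot(X_t-z)/\sqrt\eps$ has drift $\lambda\xi_t+O(1)$, and therefore
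\[
\xi_1\ge\sqrt2\int_0^1e^{\lambda(1-t)}\,e_z\cdot dB_t-C .
\]
The integral is a nondegenerate Gaussian variable whose law does not depend on $\eps$. By (\ref{tails}), there is thus a constant $c_1>0$ such that $\bar w(X_{1\wedge\tau})\le1/2$ with probability at least $c_1$. The cost accumulated up to time one is bounded, so it is $o(1)$ after normalization. Hence
\[
\bar w\le1-c_1/2+o(1)\quad\text{on }\Sigma_\eps^{R_0}.
\]

From any other point, run the process until it hits a core or a slab. Until then it is uncontrolled and accumulates cost at a rate of at most $Ce^{-D/\eps}$. The mean time that the uncontrolled process needs to hit a core is at most $e^{D/(2\eps)}$ for small $\eps$, uniformly in the starting point. Indeed, the basins are dense, so by compactness each point is joined to the interior of a core by a path of arbitrarily small action in a uniformly bounded time. The Freidlin--Wentzell lower bound \cite{FW} and the Markov property then give the estimate. It follows that $\bar w\le1-c_1/2+o(1)$ on all of $\T$, contradicting $\|\bar w\|_\infty=1$.

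The lower bound on $\ell_\eps$ was not used, so the proof also covers $\ell_\eps=0$. \qed

\end{document}
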